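# Remote Estimation of Wiener Processes over Multiple Channels: A log log N Law for the Worst-Case Gap of Whittle's Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the remote estimation of $N$ Gauss-Markov processes over $L$ non-preemptive channels, whose transmission times are i.i.d. with a finite second moment. Ornee and Sun solved Whittle's relaxation of this problem and proposed a Whittle index policy. For Wiener sources, we determine how far the optimal weighted mean-squared error can lie above the relaxation. The worst-case ratio, over all weights and transmission time distributions, is $\Theta(L/\ell)$, where $\ell=\sum_{j=1}^L N^{-1/2^j}$, and it is $(1+o(1))L/\ell$ as $\ell\to\infty$. Hence, as $N\to\infty$, the ratio has order $N^{1/2^L}$ for fixed $L$, and it tends to one if and only if $L/\log\log N\to\infty$. An explicit policy meets the upper bound on every instance. The Whittle index policy does not: for fixed $L$, identical Wiener sources, and a transmission time distribution depending on $N$, its error is $\Omega(N^{1-1/2^L})$ times the optimum. The same results hold for the weighted average Age of Information. For stable Ornstein-Uhlenbeck sources with unrestricted time constants, the worst-case ratio is infinite whenever $L<N$. For these sources, our policy is nevertheless asymptotically optimal, uniformly in $N$, when $L/\log\log(4\kappa)\to\infty$, where $\kappa$ is the normalized second moment of the transmission time.

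## I. Introduction

Monitoring and control systems often track many signals through a few shared channels. When the channels suffer from fading, interference, or congestion, the time needed to deliver a sample can be highly variable. A scheduler must then decide which signal to sample, and also whether to use a free channel at all.

For one source and one channel, the second decision is well understood. It can be optimal to leave the channel idle, both for minimizing the Age of Information (AoI) [4] and for signal-aware remote estimation, where the sampler observes the estimation error [2], [3].

Ornee and Sun [1] extended this theory to $N$ sources and $L$ channels. Source $n$ is the Gauss-Markov process
$$dX_{n,t}=\theta_n(\mu_n-X_{n,t})\,dt+\sigma_n\,dW_{n,t},\tag{1}$$
which is a scaled Wiener process if $\theta_n=0$ and a stable Ornstein-Uhlenbeck (OU) process if $\theta_n>0$. They solved Whittle's relaxation, in which the channel constraint holds only on average, and they derived the Whittle index. They proved that the index policy is optimal when $N=L=1$. For larger systems, their work leaves open how close the relaxation and the index policy are to the optimum.

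Random transmission times create a specific difficulty. The relaxation charges a transmission for its *mean* duration. In the real system, $L$ long transmissions can overlap and block every source. We determine the worst-case cost of this effect and show how to control it. Our contributions, all for transmission times with a finite second moment, are as follows.

- For Wiener sources, we find the worst-case ratio between the optimum and the relaxation, up to absolute constants, for all $N$ and $L$ (Theorem 1). The result is asymptotically exact when $L-\log_2\log_2N\to\infty$. In that regime, the ratio is the one caused by losing $\log_2\log_2N$ channels.

- We construct a *ladder policy* that meets this bound on every instance. It combines threshold sampling with a few reserved channels, which are used with doubly exponentially decreasing probabilities. For Wiener sources and $L\gg\log\log N$, it is asymptotically optimal uniformly over all weights and transmission time distributions. No global attractor assumption is needed.

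- We show that the Whittle index policy can exceed the relaxation by a factor $N/(800L^2)$ when $N\ge400L^2$, even for identical Wiener sources (Theorem 2). To stay within a constant factor of the relaxation on all Wiener instances, it needs $\Omega(\sqrt N)$ channels. The ladder policy needs $O(\log\log N)$.

- For stable OU sources, we show that no bound in terms of $N$ and $L$ alone exists when $L<N$. We give a guarantee in terms of the second moment of the transmission time instead (Theorem 3). We also transfer the Wiener results to weighted average AoI minimization (Theorem 4).

Unstable sources ($\theta_n<0$) are not covered.

## II. Related Work

Optimal sampling of one source over a channel with random delay was solved for the AoI in [4], for the Wiener process in [2], and for the OU process in [3]. The closest work to ours is [1], whose model and single-source solution we use.

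For several sources and one channel, maximum-age-first scheduling is optimal for symmetric AoI objectives [10]. Approximation guarantees for one channel were obtained in [11] for slotted systems and in [12] for general service times. A Lagrange index heuristic for non-preemptive updates on one channel appears in [14]. For several channels, [13] gives an additive AoI guarantee under synchronized arrivals and New-Better-than-Used service times. That assumption excludes the highly variable transmission times considered here.

Whittle's relaxation [5] is usually justified by a limit in which the arm model is fixed and $L$ grows in proportion to $N$. In that limit, index policies are asymptotically optimal under a global attractor assumption [6], [7], and other policies avoid this assumption [8], [9]. Those bounds depend on the arm model. Our bounds for Wiener sources are uniform in the arm model and hold for every $L$.

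Several of our tools have precedents. Running independent virtual copies of the arms is the idea behind the Follow-the-Virtual-Advice policy of Hong, Xie, Chen, and Wang [8]. Holding back capacity is familiar from trunk reservation [15], and spare servers are known to soften heavy tails in queues [16]. Repeated squaring also produces a $\log\log N$ term in balanced allocations [17]. To our knowledge, the ladder policy and the matching lower bounds are new.

## III. Model and Formulation

### A. System Model

There are $N\ge2$ independent sources (1), with $\theta_n\ge0$, and $L\ge1$ channels. Sample $i$ of source $n$ is taken and submitted to a free channel at time $S_{n,i}$, as in the reduced formulation of [1, Sec. III-C]. It is delivered and acknowledged at time $D_{n,i}=S_{n,i}+Y_{n,i}$. Transmissions cannot be interrupted, and a source uses at most one channel at a time.

The $Y_{n,i}$ are i.i.d. copies of a random variable $Y\ge0$, independent of the signals. We choose the time unit so that
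$$\mathbb E[Y]=1,\qquad \kappa:=\mathbb E[Y^2]<\infty .$$
We also set $\sigma_n=1$, by absorbing $\sigma_n^2$ into the weight of source $n$. Initially, the channels are free and the estimation errors are zero.

### B. MMSE Estimator

We use the estimator of [1], which draws no inference from the absence of deliveries:
$$\hat X_{n,t}=\mu_n+(X_{n,S_{n,i}}-\mu_n)e^{-\theta_n(t-S_{n,i})},\qquad t\in[D_{n,i},D_{n,i+1}).$$
Its error is $\varepsilon_n(t)=X_{n,t}-\hat X_{n,t}$.

Let $z_n(t)$ be the error of the same prediction made from the latest sample *taken*. The two errors agree while the source is idle. While sample $i$ is in service, their difference is determined by the history at $S_{n,i}$, and $z_n(t)$ is centered given that history and $Y_{n,i}$. Therefore
$$\mathbb E[\varepsilon_n^2(t)]\ge \mathbb E[z_n^2(t)].\tag{2}$$

### C. Problem Formulation

Let $c_n(t)\in\{0,1\}$ indicate that source $n$ is in service. A policy $\pi$ is causal, may be randomized, and must satisfy $\sum_nc_n(t)\le L$ at all times. Given weights $w_n>0$, its cost is
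$$J(\pi)=\limsup_{t\to\infty}\frac1t\sum_{n=1}^Nw_n\,\mathbb E\int_0^t\varepsilon_n^2(s)\,ds.\tag{3}$$
Let $J_{\rm opt}$ be the infimum of (3) over policies for which the time averages of each $\mathbb E[\varepsilon_n^2]$ and $\mathbb E[c_n]$ converge. The analysis in [1] ensures such convergence through a regeneration assumption. We use it only for the weak duality bound (6).

Throughout, $c$, $C$, and the constants in $O(\cdot)$ are absolute, except where $L$ is said to be fixed.

## IV. Main Results

### A. Signal-aware Scheduling

#### 1) Relaxation and the Whittle Index Policy

Let $O_t$ solve $dO_t=-\theta_nO_t\,dt+dW_t$ with $O_0=0$. The threshold rule with level $b$ takes the next sample after the time
$$\zeta(b)=\inf\{t\ge Y:O_t^2\ge b\}.$$
Define
$$T_n(b)=\mathbb E[\zeta(b)],\qquad q_n(b)=\frac{\mathbb E\int_0^{\zeta(b)}O_t^2\,dt}{T_n(b)},$$
$$\varphi_n(t)=\int_0^te^{-2\theta_ns}ds,\qquad \chi_n=\mathbb E[e^{-2\theta_nY}].$$
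This rule occupies a channel for a fraction $1/T_n(b)$ of the time. Its mean-squared error (see Appendix A) is
$$\mathrm{mse}_n(b)=\mathbb E[\varphi_n(Y)]+\chi_nq_n(b).\tag{4}$$

**Proposition 1** ([1, Proposition 1, Theorem 2, and Appendix D]). *For each $\lambda\ge0$, the time average of $\mathbb E[w_n\varepsilon_n^2+\lambda c_n]$ is minimized over single-source policies by a threshold rule. Its level $b_n(\lambda)$ is continuous and increasing in $\lambda$. If $\theta_n=0$ and $\bar m_n(\lambda)$ denotes the minimum value, then $b_n(\lambda)=3(\bar m_n(\lambda)/w_n-1)$. An idle source has a non-negative Whittle index if and only if $\varepsilon_n^2\ge b_n(0)$.*

Let $\lambda^*$ be the least $\lambda\ge0$ with $\sum_n1/T_n(b_n(\lambda))\le L$, and put $b_n^*=b_n(\lambda^*)$. By complementary slackness, the value of Whittle's relaxation is
$$J_{\rm W}=\sum_nw_n\,\mathrm{mse}_n(b_n^*)=\sum_n\bar m_n(\lambda^*)-\lambda^*L.\tag{5}$$
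By weak duality, $J_{\rm W}$ is at most the cost of any family of sampling rules whose total average occupancy is at most $L$. In particular,
$$J_{\rm W}\le J_{\rm opt}.\tag{6}$$

The *Whittle index policy* $\pi_{\rm WI}$ of [1] gives each free channel to the idle source with the largest index, provided that this index is non-negative.

#### 2) The Ladder Policy

Divide the channels into groups $0,1,\dots,m$. Group $0$ has $L_0=L-m$ channels. Each group $j\ge1$, called a *rung*, has $L_j=1$ channel. We take $1\le m\le L-1$, except that $m=0$ when $L=1$.

Choose levels $b_n$ and a backoff parameter $\delta>0$, and write $T_n=T_n(b_n)$. Choose $\bar x$ and $r$ such that
$$\bar x\ge x:=\sum_n\frac1{(1+\delta)T_n},\qquad 0<r\le\tfrac12\min\{1,\bar x\}.$$
Put $y_0=\bar x$ and
$$y_j=\tfrac12r^{2^{j-1}},\quad p_j=\frac{y_j}{\bar x}\quad(1\le j\le m),\qquad p_0=1-\sum_{j=1}^mp_j.\tag{7}$$
Then $p_0\ge1-r/\bar x\ge1/2$.

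Each source runs a *shadow sampler*, which issues requests. Its *shadow error* is the error of the prediction made from the signal value at its latest request.

> **Algorithm 1 (Ladder policy).** Start the shadow samplers independently in their stationary distributions. Each source $n$ repeats the following steps.
>
> 1. Issue a request, and draw a label $j$ with probability $p_j$.
> 2. If fewer than $L_j$ other sources are in shadow service with label $j$, *admit* the request: take a sample and send it on a free channel of group $j$. This transmission is the shadow service. Otherwise, *reject* the request: send nothing, and let the shadow service be a timer drawn from the law of $Y$.
> 3. After the shadow service, wait until the squared shadow error is at least $b_n$.
> 4. Wait for a further independent exponential time with mean $\delta T_n$.

Every transmission is a shadow service, so the policy is feasible. Admission does not affect the law of a shadow sampler. Hence the shadow samplers are independent, and each has i.i.d. cycles.

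Let $H_n$ be the time from a typical request of source $n$ to its first admitted request, with $H_n=0$ if the request itself is admitted.

**Lemma 1.** *Let $\rho_n=1-2\theta_nq_n(b_n)$. Then $\rho_n\ge0$ and $\rho_n^2T_n\le6q_n(b_n)$. If $\mathbb E[H_n]<\infty$, the time-average error of source $n$ under Algorithm 1 converges and is at most*
$$\mathrm{mse}_n(b_n)+\chi_n\rho_n\min\Big\{\delta T_n+\mathbb E[H_n],\ \frac1{2\theta_n}\Big\},$$
*where $1/0=\infty$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\beta$ bound the probability that any sum of independent Bernoulli variables with total mean at most $\bar x$ reaches $L_0$. Take $\beta=\bar x$ if $L=1$. If $(1+1/\delta)y_m\le1/4$, then*
$$\mathbb E[H_n]\le(1+\delta)T_n\Big(\frac{8r}{\bar x}+\frac{17\beta\bar x}{r}\Big)+\Big(1+\frac1\delta\Big)\beta\,r^{2^m-1}\,\frac{\kappa x}{\bar x}.\tag{8}$$

*Proof.* See Appendix B. ∎

The first term of (8) does not grow with the number of rungs. The second moment $\kappa$ appears only in the second term, whose coefficient decays doubly exponentially in $m$.

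#### 3) The Worst-Case Gap for Wiener Sources

Let $\Gamma(N,L)$ be the supremum of $J_{\rm opt}/J_{\rm W}$ over all systems with $N$ Wiener sources and $L$ channels. The weights and the law of $Y$ are arbitrary, subject to $\kappa<\infty$. Define the *effective number of channels*
$$\ell=\ell(N,L)=\sum_{j=1}^LN^{-1/2^j}.$$
With $m_N=\max\{1,\lceil\log_2\log_2N\rceil\}$, Appendix C shows that
$$N^{-1/2^L}\le\ell\le3N^{-1/2^L}\ \ \text{if }L\le m_N,\qquad |\ell-(L-m_N)|\le2\ \ \text{if }L>m_N.\tag{9}$$

**Theorem 1.** *For Wiener sources and all $N\ge2$ and $L\ge1$,*
$$c\,\frac L\ell\le\Gamma(N,L)\le C\,\frac L\ell .$$
*If $\ell\ge2$, then moreover*
$$\Gamma(N,L)=\frac L\ell\bigg(1+O\Big(\sqrt{\tfrac{\ln\ell}{\ell}}\Big)\bigg).$$
*Algorithm 1 meets the upper bounds on every instance, with $m,\delta,\bar x,r$ depending only on $N$ and $L$. The lower bounds hold already for identical sources.*

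*Proof sketch.* The upper bounds follow from Lemmas 1 and 2. The relaxation samples each source at rate $O(\kappa^{-1/2})$, which allows the factor $\kappa x$ in (8) to be replaced by $2NT_n$. About $\log_2\log_2N$ rungs then suppress the second term.

For the lower bounds, we use the law
$$\mathcal F_B:\quad Y=\begin{cases}0&\text{with probability }1-1/B,\\ \text{exponential with mean }B&\text{with probability }1/B,\end{cases}\tag{10}$$
where $B\ge1$. It has mean $1$ and $\kappa=2B$. We construct a Lagrangian bound in which the price of a sample depends on the number of busy channels. These prices obey a quadratic recursion, so each additional channel can only take a square root of the blocking cost. The details are in Appendices C and D. ∎

Theorem 1 and (9) give the following consequences.

**Corollary 1.** *For Wiener sources, let $N\to\infty$.*

*(a) If $L$ is fixed, then $\Gamma(N,L)=\Theta(N^{1/2^L})$.*

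*(b) Suppose that $L/\log_2\log_2N\to a<\infty$. Then $\Gamma(N,L)\to a/(a-1)$ if $a>1$, and $\Gamma(N,L)\to\infty$ if $a\le1$.*

*(c) $\Gamma(N,L)\to1$ if and only if $L/\log\log N\to\infty$. In that case, Algorithm 1 has cost $(1+o(1))J_{\rm opt}$, uniformly over all weights and all laws of $Y$ with $\kappa<\infty$.*

#### 4) Suboptimality of the Whittle Index Policy

**Theorem 2.** *Let $N\ge400L^2$. For identical Wiener sources and the law $\mathcal F_B$ with $B=(N/(20L))^2$,*
$$\frac{J(\pi_{\rm WI})}{J_{\rm W}}\ge\frac N{800L^2},\qquad \frac{J(\pi_{\rm WI})}{J_{\rm opt}}\ge c\,\frac{N\ell}{L^3}.$$
*For fixed $L$, the second ratio is $\Omega(N^{1-1/2^L})$.*

*Proof.* See Appendix E. ∎

The proof does not depend on how the sources are ranked. It applies to every policy that uses a free channel whenever some idle source has a non-negative index. That rule is optimal for a single source [1, Theorem 3], but it ignores the harm of occupying the last free channel. The law in Theorem 2 depends on $N$ and $L$, so the theorem does not contradict asymptotic optimality for a fixed law.

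#### 5) Stable Ornstein-Uhlenbeck Sources

Stable sources can evolve on widely separated time scales. This changes the worst case.

**Theorem 3.**

*(a) For every $L<N$, the ratio $J_{\rm opt}/J_{\rm W}$ is unbounded over systems with all $\theta_n>0$ and $\kappa<\infty$.*

*(b) Let all $\theta_n\ge0$, let $m=\lceil\log_2\log_2(4\kappa)\rceil$, and suppose that $L\ge2m$. For every $N$ and all weights, Algorithm 1 with levels $b_n^*$ and suitable $\delta,\bar x,r$ has cost at most*
$$\bigg(1+C\sqrt{\frac mL}+C\Big(\frac{\ln(2L)}L\Big)^{1/4}\bigg)J_{\rm W}.$$

*Proof.* See Appendix F. ∎

### B. Signal-agnostic Scheduling

Suppose that the sources are Wiener processes and that the policy is independent of the signals. Then $\mathbb E[\varepsilon_n^2(t)]=\mathbb E[\Delta_n(t)]$, where $\Delta_n(t)$ is the AoI of source $n$. Problem (3) becomes weighted average AoI minimization.

By [1, Proposition 2 and Theorem 5], Proposition 1 holds in this class with $\zeta(b)=\max\{b,Y\}$ and $b_n(\lambda)=\bar m_n(\lambda)/w_n-1$. An idle source has a non-negative index if and only if $\Delta_n\ge b_n(0)$. In Step 3 of Algorithm 1, the source now waits until at least $b_n$ time units have passed since its request.

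**Theorem 4.** *Theorems 1 and 2 and Corollary 1 hold for weighted average AoI minimization with $\kappa<\infty$, when $J_{\rm opt}$, $J_{\rm W}$, and $\pi_{\rm WI}$ are replaced by their signal-agnostic counterparts.*

*Proof.* See Appendix G. ∎

## V. Numerical Results

The table evaluates the formula in Theorem 1 for $N=2^{16}$. These are not simulation results, and $L/\ell$ describes $\Gamma(N,L)$ only to the accuracy stated in that theorem.

| $L$ | 1 | 2 | 4 | 8 | 16 | 64 |
|---|---|---|---|---|---|---|
| $\ell$ | 0.0039 | 0.066 | 0.82 | 4.24 | 12.2 | 60.2 |
| $L/\ell$ | 256 | 30.1 | 4.90 | 1.89 | 1.31 | 1.06 |

The first $\log_2\log_2N=4$ channels together contribute less than one effective channel. The contribution of each later channel quickly approaches one.

## VI. Conclusion

For Wiener sources and for the weighted average AoI, we have determined the worst-case gap of Whittle's relaxation under non-preemptive random transmission times. About $\log_2\log N$ channels are lost in the worst case, and the ladder policy loses no more. The Whittle index policy can be polynomially worse than the optimum. For stable OU sources, reserving about $\log_2\log\kappa$ channels gives asymptotic optimality when $L$ is much larger than this number.

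When $L$ is below $\log_2\log N$, our guarantee is best possible relative to the relaxation, but we have not shown that the policy is near-optimal on each instance. That question remains open, as does the extension to unstable sources.

## Appendix A: Proof of Lemma 1

We omit the index $n$ and write $q=q(b)$. For any stopping time $\zeta$ with finite mean, Itô's formula gives
$$\mathbb E[O_\zeta^2]=\mathbb E[\zeta]-2\theta\,\mathbb E\int_0^\zeta O_t^2\,dt,\qquad \mathbb E[O_\zeta^4]\le6\,\mathbb E\int_0^\zeta O_t^2\,dt.\tag{11}$$
To remove the localization, use $|O_t|\le2\sup_{s\le t}|W_s|$ and Doob's inequality for the identity, and Fatou's lemma for the inequality. For $\zeta=\zeta(b)$, the identity reads $\mathbb E[O_\zeta^2]=\rho T$. Hence $\rho\ge0$, and Jensen's inequality gives $\rho^2T^2\le6qT$.

*Effect of the backoff.* Let $V$ be the exponential time in Step 4, and put $f=\mathbb E[\varphi(V)]\le\min\{\delta T,1/(2\theta)\}$. The expected integral of $O^2$ during the backoff is
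$$\rho Tf+\mathbb E\int_0^V\varphi(t)\,dt=\rho Tf+\delta Tf.$$
The time-average squared shadow error is therefore
$$q'=\frac{q+\rho f+\delta f}{1+\delta}\le q+\rho f,\tag{12}$$
where the inequality uses $(1-\rho)f=2\theta fq\le q$.

*Effect of rejections.* Extend the stationary shadow samplers to negative times. Let $R_i$ be the request times of the source. Let $O^{(i)}$ be its shadow error on $[R_i,R_{i+1})$, with terminal value $\xi_i$. On that interval,
$$\varepsilon(t)=O^{(i)}_{t-R_i}+\sum_{k<i}\xi_ke^{-\theta(t-R_{k+1})}\,\mathbf 1\{\text{no request after the $k$-th has been delivered by }t\}.$$
Changing the sign of one $O^{(k)}$ preserves the joint law and changes no request, admission, or delivery time. All cross terms in $\varepsilon^2(t)$ therefore have mean zero.

Condition on a request at $R_0=0$. The term containing $\xi_{-1}$ persists until time $H+Y'$, where $Y'$ is the transmission time of the first admitted request. The variables $\xi_{-1}$, $H$, and $Y'$ are independent. By (11), $\mathbb E[\xi_{-1}^2]/\mathbb E[R_1]=1-2\theta q'$. The stationary error is thus
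$$\mathbb E[\varepsilon^2]=q'+(1-2\theta q')\,\mathbb E[\varphi(H+Y')]=\mathbb E[\varphi(Y)]+\chi\big(q'+(1-2\theta q')\mathbb E[\varphi(H)]\big).\tag{13}$$
Here we used $\varphi(H+Y')=\varphi(Y')+e^{-2\theta Y'}\varphi(H)$ and $\chi=1-2\theta\,\mathbb E[\varphi(Y)]$. Without backoff or rejections, (13) reduces to (4).

The last bracket in (13) is non-decreasing in $q'$. By (12), it is at most
$$q+\rho\big(f+(1-2\theta f)\mathbb E[\varphi(H)]\big)\le q+\rho\min\{\delta T+\mathbb E[H],1/(2\theta)\}.$$

Finally, the actual and stationary errors agree after the first actual delivery. Before it, they differ by at most the square-integrable stationary variable $|\varepsilon(0)|+|z(0)|$. By dominated convergence and Minkowski's inequality, their mean squares have the same time average. ∎

The proof used only that $\zeta(b)\ge Y$ is a stopping time with finite mean that is unchanged when $O$ is replaced by $-O$.

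## Appendix B: Proof of Lemma 2

Fix source $n$, and condition on a request at $R_0=0$. The other shadow samplers remain stationary and independent of source $n$. Call group $j$ *closed* if at least $L_j$ of them are in shadow service with label $j$.

Let $I_i$ indicate that request $i$ is admitted. Let $A_i=(1-I_i)(A_{i-1}+1)$ count the consecutive rejections ending at request $i$. These sequences are stationary. The length of cycle $i$ is independent of $I_0,\dots,I_i$, so
$$\mathbb E[H_n]=(1+\delta)T_n\sum_{i\ge0}\mathbb P(I_0=\dots=I_i=0)=(1+\delta)T_n\,\mathbb E[A_0].\tag{14}$$

We may assume that $A_0$ has a finite second moment. Otherwise, for the analysis only, also reset $A_i$ to zero independently with probability $\eta>0$. The bounds (16)–(18) below remain valid, and monotone convergence applies as $\eta\downarrow0$.

Let $a$ be the sum of $p_j$ over the groups that are open at time $0$. Given the other samplers and the earlier history of source $n$, the request is admitted with probability $a$.

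*Step 1: Closure probabilities.* At a fixed time, source $n'$ is in shadow service with label $j$ with probability $p_j/((1+\delta)T_{n'})$, independently across sources. Take a union bound over the distinct sources that close rungs $1,\dots,j-1$, and apply the definition of $\beta$ to the remaining sources. For $1\le j\le m$, this gives
$$\mathbb P(\text{groups }0,\dots,j-1\text{ are closed})\le\beta\prod_{i=1}^{j-1}y_i=\beta\,2^{1-j}r^{2^{j-1}-1}.$$
If group $j$ is the first open group, then $a\ge p_j$. Hence
$$G:=\mathbb E\Big[\frac{1-a}a;\,a>0\Big]\le\frac{1-p_0}{p_0}+\sum_{j=1}^m\frac{\beta\bar x\,2^{2-j}}{r}\le\frac{2r}{\bar x}+\frac{4\beta\bar x}r.\tag{15}$$

*Step 2: Some group is open.* We have
$$A_0(A_0+1)-A_{-1}(A_{-1}+1)=2A_0-I_0A_{-1}(A_{-1}+1).$$
Stationarity therefore implies $\mathbb E[aA_{-1}^2]\le2\mathbb E[A_0]$. For $a>0$, the arithmetic-geometric mean inequality gives
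$$(1-a)(A_{-1}+1)\le\frac{aA_{-1}^2}8+\frac{2(1-a)^2}a+(1-a)\le\frac{aA_{-1}^2}8+\frac{2(1-a)}a.$$
Consequently,
$$\mathbb E[A_0;\,a>0]\le\tfrac14\mathbb E[A_0]+2G.\tag{16}$$

*Step 3: All groups are closed.* If $a=0$, then a label-$m$ shadow service of some source $n'\ne n$ covers time $0$. Groups $0,\dots,m-1$ are then closed by sources other than $n$ and $n'$. If this service began in $(R_{-k},R_{-k+1}]$, then $A_0\le A_{-k}+k$. We sum these two terms separately over all such services.

For the term $A_{-k}$, discard the condition on the other groups and shift the request index by $k$. The resulting bound is
$$\sum_{k\ge1}\mathbb E\big[A_0\cdot\#\{\text{other label-}m\text{ services that begin in }(0,R_1]\text{ and cover }R_k\}\big].$$
Every request ends an exponential backoff. Thus, even given the entire shadow process of source $n$, other label-$m$ services begin with stochastic intensity at most
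$$p_m\sum_{n'}\frac1{\delta T_{n'}}\le\Big(1+\frac1\delta\Big)y_m\le\frac14.$$
Each has a fresh duration, and $(R_k)_{k\ge1}$ is independent of $A_0$. With $\Phi(t)=\int_0^t\mathbb P(Y>s)\,ds$, the sum is therefore at most
$$\frac14\mathbb E[A_0]\sum_{k\ge1}\mathbb E\big[\Phi(R_k)-\Phi(R_k-R_1)\big]=\frac14\mathbb E[A_0].\tag{17}$$
The series telescopes to $\Phi(\infty)=1$, because $R_k-R_1$ has the law of $R_{k-1}$.

For the term $k$, note that each cycle of source $n$ contains an independent exponential time with mean $\delta T_n$. Its expected number of requests in $[-s,0]$ is thus at most $1+s/(\delta T_n)$. Label-$m$ services begin at total mean rate at most $p_mx$. By independence across sources, Step 1, and Campbell's formula, this term contributes at most
$$P\int_0^\infty\mathbb P(Y>s)\Big(1+\frac s{\delta T_n}\Big)ds=P\Big(1+\frac\kappa{2\delta T_n}\Big),\qquad P:=\beta r^{2^m-1}\frac x{\bar x}.\tag{18}$$
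This also holds for $m=0$, where there are no other groups and $P=x$.

Adding (16)–(18) gives $\mathbb E[A_0]\le4G+2P+P\kappa/(\delta T_n)$. Since $2P\le2\beta\le\beta\bar x/r$, the bound (8) follows from (14) and (15). ∎

## Appendix C: Proof of the Upper Bounds in Theorem 1

*Proof of (9).* Put $t_j=N^{-1/2^j}$. Then $t_{j-1}=t_j^2$ and $1/2\le t_{m_N}\le2^{-1/2}$. Summing successive squares gives the first part of (9), and also $\sum_{j\le m_N}t_j<2$. For $j>m_N$, we have $0\le1-t_j\le2^{m_N-j}$. This gives the second part, and it shows that $\ell$ is within constant factors of $L-m_N$ when $L>m_N$.

*Threshold rules for a Wiener source.* Put $Z_t=O_t^2$ and $\gamma=1/6$. The threshold rule stops with $Z_\zeta=\max\{b,Z_Y\}$. Let $M(b)=\mathbb E[\max\{b,Z_Y\}^2]$. The identities $\mathbb E[\zeta]=\mathbb E[W_\zeta^2]$ and $\mathbb E\int_0^\zeta W_t^2dt=\mathbb E[W_\zeta^4]/6$ give, as in [2],
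$$T(b)=\mathbb E[\max\{b,Z_Y\}],\qquad q(b)=\frac{\gamma M(b)}{T(b)},\qquad \gamma\,\mathbb E[Z_Y^2]=\frac\kappa2.\tag{19}$$
Also, $\mathrm{mse}(b)=1+q(b)$, and Proposition 1 gives
$$2\gamma b_n(\lambda)=q(b_n(\lambda))+\frac\lambda{w_nT(b_n(\lambda))}.\tag{20}$$

We need three consequences.

(i) $T(b)\ge b$ and $q(b)\le\gamma b+\kappa/(2b)$.

(ii) $T(b_n^*)^2\ge\kappa/2$. Indeed, $2\gamma T(b_n^*)\ge2\gamma b_n^*\ge q(b_n^*)\ge\kappa/(2T(b_n^*))$, and $\gamma\le1/2$.

(iii) $q(b)/T(b)$ is non-increasing. Indeed, $dM=2b\,dT$ and $M\ge bT$, so $d(M/T^2)=2(bT-M)T^{-3}dT\le0$.

Given $s\ge1$, choose $b_n\ge b_n^*$ with $T_n=sT(b_n^*)$. Then $\sum_n1/T_n\le L/s$. By (iii), $q(b_n)\le s\,q(b_n^*)$. By (ii), $T_nT_{n'}\ge s^2\kappa/2$ for all $n,n'$, and so
$$\kappa x\le2NT_n/s^2.\tag{21}$$
Lemma 1 gives $T_n\le6q(b_n)$. It follows from that lemma that
$$\delta T_n+\mathbb E[H_n]\le\epsilon T_n\ \text{ for all }n\quad\Longrightarrow\quad J(\pi)\le s(1+6\epsilon)J_{\rm W}.\tag{22}$$

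*Case 1: $L>m_N$.* Take $m=m_N$, $s=L/L_0$, and
$$\delta=\min\Big\{1,4\sqrt{\tfrac{\ln(2L_0)}{L_0}}\Big\},\qquad \bar x=\frac{L_0}{1+\delta},\qquad r=\frac\delta4.\tag{23}$$
Then $x\le\bar x$, $r\le\bar x/2$, and $(1+1/\delta)y_m\le1/4$.

By the Chernoff bound, a Bernoulli sum with mean at most $\bar x$ reaches $L_0$ with probability at most $\exp(-(L_0-\bar x)^2/(2L_0))$. We may therefore take
$$\beta=e^{-\delta^2L_0/8}=O(L_0^{-2})=O(\delta^2/L_0).$$
Moreover, $r^{2^m-1}\le2^{-2^m}\le1/N$. By (21), both terms in (8) are $O(\delta)T_n$. Hence (22) gives
$$J(\pi)\le(1+O(\delta))\,\frac L{L-m_N}\,J_{\rm W}.$$
By (9), this proves both upper bounds in this case, which includes all $(N,L)$ with $\ell\ge2$.

*Case 2: $L\le m_N$.* Take
$$m=L-1,\qquad\delta=1,\qquad\bar x=\tfrac18N^{-1/2^L},\qquad r=\bar x^2,\qquad s=L/\bar x.$$
Since $L_0=1$, we may take $\beta=\bar x$, and the hypotheses of Lemma 2 hold. The first term in (8) is at most $36T_n$. Since $\beta r^{2^m-1}=\bar x^{2^L-1}$, inequality (21) bounds the second term by $4N\bar x^{2^L}T_n\le4T_n$. By (22) and (9),
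$$J(\pi)=O(LN^{1/2^L})J_{\rm W}=O(L/\ell)J_{\rm W}.$$
This completes the proof of the upper bounds. ∎

## Appendix D: Proof of the Lower Bounds in Theorem 1

Consider $N$ Wiener sources with $w_n=1$ and the law (10). Let $K(t)$ be the number of busy channels, and put $Z_n(t)=z_n^2(t)$.

Transmissions of positive duration end at rate $K(t)/B$. The expected number of them started by time $t$ is thus at most $L+Lt/B$. Each sample starts one with probability $1/B$, so
$$\mathbb E[\text{number of samples in }[0,t]]\le LB+Lt.\tag{24}$$

By (i), the level $b=N/L$ is feasible in the relaxation, and
$$J_{\rm W}\le N\Big(1+\frac{\gamma N}L+\frac{BL}N\Big).\tag{25}$$

**Lemma 3.** *Let $\nu>0$, $0<\eta<1$, and $B=\eta N^2/L^2\ge1$. Define $u_0=1$ and $u_k=\max\{1,k/\nu\}\,u_{k-1}^2$. If $u_L/\nu\le\eta^2N/L^3$, then*
$$\frac{J_{\rm opt}}{J_{\rm W}}\ge\frac L\nu\cdot\frac{1-\eta}{1+6L/N+6\eta}.$$

*Proof.* Define
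$$h_b(Z)=\gamma\big(b^2-(b-Z)_+^2\big).$$
This function lies in $[0,\gamma b^2]$, vanishes at $Z=0$, and is non-decreasing in $b$. The map $z\mapsto h_b(z^2)$ has a Lipschitz derivative, so Itô's formula applies. Between samples, the drift of $h_b(Z_n)$ is $2\gamma b-Z_n$ if $Z_n<b$ and zero otherwise. In both cases,
$$Z_n+\text{drift of }h_b(Z_n)\ge2\gamma b.\tag{26}$$

Put $d_k=Nu_k/\nu$. This sequence is non-decreasing and satisfies
$$kd_{k-1}^2\le Nd_k,\qquad Ld_L\le\eta B.$$
Consider the bounded potential
$$F=\gamma B\sum_{k<K}d_k^2+\sum_{n=1}^Nh_{d_K}(Z_n).$$

Suppose that a sample is taken when $K=k$. Resetting the sampled $Z_n$ lowers $F$ by at most $\gamma d_k^2$. With probability $1/B$, the channel stays busy, which raises $F$ by at least $\gamma Bd_k^2$. The expected jump is thus non-negative, whichever source is sampled.

When $K=k\ge1$, a transmission ends at rate $k/B$ and lowers $F$ by at most $\gamma Bd_{k-1}^2+\gamma Nd_k^2$. By (26), the sum of $\sum_nZ_n$ and the drift of $F$ is therefore at least
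$$2\gamma Nd_k-\gamma kd_{k-1}^2-\gamma Nd_k\frac{kd_k}B\ \ge\ (1-\eta)\gamma Nd_k\ \ge\ (1-\eta)\frac{\gamma N^2}\nu.$$
For $k=0$, the negative terms are absent.

Integrate over $[0,t]$ and take expectations, which is justified by (24). Since $F$ is bounded, (2) gives $J(\pi)\ge(1-\eta)\gamma N^2/\nu$ for every causal policy. Dividing by (25) and using $\gamma\ge1/6$ proves the lemma. ∎

The recursion has the solution
$$\ln u_L=\sum_{k=1}^L2^{L-k}\max\{0,\ln(k/\nu)\}.$$
We distinguish three ranges.

*Range 1: $N\le\max\{2^{16},L^6\}$.* By (9), $L/\ell=1+O(\ln(2L)/L)$. Both lower bounds follow from $\Gamma\ge1$.

*Range 2: $N>\max\{2^{16},L^6\}$ and $L\ge m_N-4$.* Here $m_N\ge5$. Take $\eta=N^{-1/8}\le1/4$ and $\nu=L-m_N+5\ge1$. Then
$$\ln u_L=\sum_{i=1}^{m_N-5}2^{m_N-5-i}\ln\Big(1+\frac i\nu\Big)\le2^{m_N-4}\le\frac{\ln N}4.$$
Thus $u_L/\nu\le N^{1/4}\le\eta^2N/L^3$, and Lemma 3 gives
$$\Gamma(N,L)\ge\frac L\nu\cdot\frac{1-\eta}{1+12\eta}.$$
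In this range, $\nu\le\ell+7$, $\ell\ge2^{-16}$, and $\eta\le L^{-3/4}\le\ell^{-3/4}$. Both lower bounds follow.

*Range 3: $L\le m_N-5$.* Here $\ell<2$, so only the first bound is needed. Take $\eta=1/2$ and $\nu=6N^{-1/2^L}\le1$. Jensen's inequality gives $\sum_{k\ge1}2^{-k}\ln k\le\ln2$. Hence
$$\frac{u_L}\nu\le\Big(\frac2\nu\Big)^{2^L}=\frac N{3^{2^L}}\le\frac N{4L^3}.$$
Lemma 3 gives $\Gamma(N,L)\ge LN^{1/2^L}/120\ge L/(120\ell)$. ∎

## Appendix E: Proof of Theorem 2

We keep the notation of Appendix D. Let $b^\circ=b_n(0)$. This level minimizes $q$. By (20) and (i),
$$2\gamma b^\circ=q(b^\circ)\le\min_{b>0}\,(\gamma b+B/b)=2\sqrt{\gamma B},$$
so $b^\circ\le\sqrt{6B}$.

*All channels are busy at least half of the time.* Between events, if $K<L$, every idle source has $Z_n<b^\circ$ under $\pi_{\rm WI}$. Hence the bounded process
$$\mathbf 1\{K<L\}\sum_{n\text{ idle}}\min\{Z_n,b^\circ\}$$
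has drift at least $(N-L)\mathbf 1\{K<L\}$ between events. It loses at most $b^\circ$ at each sample, and at most $Nb^\circ$ more each time $K$ reaches $L$. It has no other downward jumps.

The expected number of times that $K$ reaches $L$ by time $t$ is at most $L+Lt/B$. With (24), this gives
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb P(K(s)<L)\,ds\le\frac{b^\circ L(1+N/B)}{N-L}\le\frac{5L\sqrt B}N+\frac{5L}{\sqrt B}=\frac14+\frac{100L^2}N\le\frac12.$$

*The cost of these periods.* Let $E(t)$ be the elapsed time of the current period with $K=L$, and put $E(t)=0$ if $K(t)<L$. Such a period ends at rate $L/B$. Thus $\mathbb E[E(t)]\le B/L$, and
$$\frac LB\int_0^t\mathbb E[E(s)]\,ds=\int_0^t\mathbb P(K(s)=L)\,ds-\mathbb E[E(t)].$$
No sample is taken during the period, and its length is independent of the signal increments within it. Therefore $\mathbb E[Z_n(t)]\ge\mathbb E[E(t)]$ for every $n$. By (2),
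$$J(\pi_{\rm WI})\ge\frac{NB}{2L}=\frac{N^3}{800L^3}.$$

Inequality (25) gives $J_{\rm W}\le N^2/L$, which proves the first claim. The second follows from $J_{\rm opt}\le C(L/\ell)J_{\rm W}$. ∎

## Appendix F: Proof of Theorem 3

*Part (a).* Fix $\Lambda\ge1$. Starting from $g_0=1$, define
$$w_n=\sqrt{\theta_n}=\frac{g_{n-1}}{48\Lambda N},\qquad g_n=\frac{\theta_ng_{n-1}}{2n},\qquad n=1,\dots,N.$$
Use the law $\mathcal F_B$ with $B=\max_n4N/(\theta_ng_{n-1})$.

In the relaxation, let source $n$ wait for the fixed time $\tau_n=\theta_n^{-1/2}$ after each delivery. The total occupancy is at most $\sum_n1/\tau_n\le1$. Formula (4) applies to this rule by Appendix A. Since $\mathbb E[O_t^2]=\varphi_n(t)\le\min\{t,1/(2\theta_n)\}$, its error is at most
$$1+\frac{\tau_n^2/2+1/(2\theta_n)}{\tau_n}\le2\tau_n.$$
Hence $J_{\rm W}\le2N$.

Suppose that a feasible policy has $J(\pi)\le2\Lambda N$. Let $U_n$ be the event that sources $1,\dots,n$ are all in service. Let $f_n(t)$ be its time-average probability over $[0,t]$, with $f_0=1$. We show by induction that $\liminf_tf_n(t)\ge g_n$.

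Take $b=1/\theta_n$, and let $h_b$ be as in Lemma 3, with $\gamma=1/6$. The OU drift lowers the left side of (26) by at most $\theta_nb^2/6=b/6$. Therefore
$$z_n^2+\text{drift of }h_b(z_n^2)\ge b/6.$$

The process $\mathbf 1_{U_{n-1}}h_b(z_n^2)$ jumps down, by at most $b^2/6$, in only two situations:

- The event $U_{n-1}$ ends. This happens at rate at most $N/B$.
- Source $n$ is sampled during $U_{n-1}$. Each such sample starts $U_n$ with probability $1/B$, and $U_n$ ends at rate $n/B$. The expected number of these samples by time $t$ is thus at most $ntf_n(t)+B$.

By (2) and the assumed bound on $J(\pi)$,
$$\frac{2\Lambda N}{\sqrt{\theta_n}}\ge\frac b6f_{n-1}(t)-\frac{b^2}6\Big(nf_n(t)+\frac NB\Big)-o(1).$$
Rearranging and using the induction hypothesis,
$$n\liminf_{t\to\infty}f_n(t)\ge\theta_n\big(g_{n-1}-12\Lambda N\sqrt{\theta_n}\big)-\frac NB\ge\frac{\theta_ng_{n-1}}2=ng_n.$$
This completes the induction.

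However, $f_{L+1}=0$ under every feasible policy, which is a contradiction. Hence $J_{\rm opt}\ge2\Lambda N\ge\Lambda J_{\rm W}$.

*Part (b).* Here $L_0=L-m\ge L/2$. Let $\delta_0,\bar x,r$ be the three quantities in (23), and take $\beta$ as in Case 1 of Appendix C. Use the levels $b_n^*$, and define the actual backoff parameter by $1+\delta=L/\bar x$. Then $x\le\bar x$ and
$$\delta_0\le\delta\le3,\qquad \delta=O\Big(\frac mL+\sqrt{\tfrac{\ln(2L)}L}\Big).$$

Lemma 2 applies. Since $r^{2^m-1}\le1/\kappa$ and $T_n\ge1$, it gives $\delta T_n+\mathbb E[H_n]\le\epsilon T_n$ with $\epsilon=O(\delta)=O(1)$.

Write $q=q_n(b_n^*)$. We bound the excess term in Lemma 1 in two cases.

- If $\rho_n\ge\min\{\sqrt\epsilon,1/2\}$, then $\rho_n\epsilon T_n\le6\epsilon q/\rho_n=O(\sqrt\epsilon)\,q$.
- Otherwise $\theta_n>0$, and $\rho_n/(2\theta_n)=q\rho_n/(1-\rho_n)\le2\sqrt\epsilon\,q$.

By (4), $\chi_nq\le\mathrm{mse}_n(b_n^*)$. The error of each source is thus at most $(1+O(\sqrt\delta))\,\mathrm{mse}_n(b_n^*)$. Summing with the weights $w_n$ and using (5) proves part (b). ∎

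## Appendix G: Proof of Theorem 4

With $\zeta(b)=\max\{b,Y\}$, Algorithm 1 is signal-agnostic. Lemma 1 holds by the closing remark of Appendix A. The proof of Lemma 2 does not depend on the rule used in Step 3.

In Appendices C–E, set $Z_t=t$ and $\gamma=1/2$, and let $Z_n(t)$ be the time since source $n$ was last sampled. Then (19) is immediate, and (20) follows from $b_n(\lambda)=\bar m_n(\lambda)/w_n-1$. The drift of $h_b(Z_n)$ is $(b-Z_n)_+$, so (26) holds. Between samples, $Z_n$ has drift one, and $\Delta_n(t)\ge Z_n(t)$ replaces (2).

Those appendices use only these facts and $1/6\le\gamma\le1/2$. Their proofs therefore apply without further change. ∎
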